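\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bth}{\bm{\theta}}
\allowdisplaybreaks

\begin{document}

\title{How Much Can Local Updates Help Bayesian Over-the-Air Learning?
Minimax Limits for the Posterior Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless federated averaging Langevin dynamics (WFALD) interleaves over-the-air aggregation with local mini-batch updates. It has been evaluated through the mean squared error (MSE) with which the devices estimate the posterior mean. This paper determines how small any protocol can make that error, for smooth and strongly convex local costs, a Gaussian multiple access uplink, and a noiseless downlink. Fix the dimension $d$, the number of devices $K\ge2$, and the cost class, with condition number above one. With $S$ local steps per device, gradient variance $\sigma^2$, and $T\ge2$ rounds, the minimax MSE has the exact order
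\[
\min\big\{1,\ \sigma^2/S+S^{-1-4/d}+[T\log(1+\SNR)]^{-1-8/d}\big\}.
\]
With full batches, multiple local steps therefore double the gain in exponent over the Monte Carlo rate $1/T$, from $4/d$ to $8/d$, and they cannot do more. The matching protocol uses mini-batch loss values and is not computationally efficient. The converse for the last term is also explicit in $d$ and $K$. Once $d$ is at least logarithmic in $B_K=T\log(1+2K^2\SNR)$, it caps the worst-case effective sample size at $1+B_K$, up to logarithmic and condition-number factors, however many particles are produced locally.
\end{abstract}

\section{Introduction}

Bayesian learning makes predictions by averaging over a posterior distribution. When the data are spread over wireless devices, the accuracy of such averages depends on three resources: local computation, communication rounds, and transmit power. This paper studies how these resources trade off against each other.

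\emph{Federated averaging Langevin dynamics} (FALD) saves communication by letting the devices take several Langevin steps between aggregations \cite{deng,plassier}. \emph{Channel-driven sampling} uses receiver noise as the source of Monte Carlo randomness \cite{cdmc,wflmc}, and the Langevin scheme in \cite{wflmc} takes one full-batch step per round. Zhang, Liu, Simeone, and Zhu \cite{wfald} combined the two ideas in \emph{wireless FALD} (WFALD), whose new features are multiple local steps and mini-batches. They bounded the Wasserstein error of one particle. They also measured the mean squared error (MSE) of the posterior mean estimated by the devices, as a function of the aggregation rate $p_c$ and of the signal-to-noise ratio (SNR).

In WFALD, every local step yields a particle, whether or not the channel is used. It is not clear how much these additional particles can be worth. The available guarantees, including the recent Hamiltonian method in \cite{afhmc}, concern specific samplers, and the lower bound in \cite[Proposition 1]{plassier} applies to FALD only. To our knowledge, no limit on this MSE that holds for all protocols has been established for smooth and strongly convex costs.

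The closest converse results come from communication complexity. Hadar, Liu, Polyanskiy, and Shayevitz \cite{hlps} characterized the cost of estimating a correlation, and gave an information-theoretic proof of the Gap-Hamming lower bound \cite{cr}. Gopalan, Meka, Raghavendra, Singhal, and Wigderson \cite{gopalan} studied the mean of a known function of two independent variables whose distributions are held by two parties. They used Gap-Hamming reductions for lower bounds, and removed first-order error terms by a debiasing protocol. We build on both ideas. Those works count noiseless bits and do not charge for computation, and smoothness in \cite{gopalan} is a property of the known function. Here the private inputs are smooth and log-concave, they are multiplied pointwise, they are accessed through noisy queries, and the channel is analog.

Our contributions are the following. They concern $K\ge2$ devices with $\mu$-strongly convex and $L$-smooth costs on $\R^d$, where $\mu<L$.
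\begin{itemize}
\item \textbf{Limit on the value of a round:} We prove a worst-case lower bound on the MSE that is explicit in all parameters and allows unlimited local computation (Theorem~\ref{thm:round}). If $d$ is at least logarithmic in the communication budget, it shows that local particles can raise the effective sample size above that budget only by logarithmic and condition-number factors.
\item \textbf{Exact minimax order:} For fixed $d$, $K$, and cost class, we characterize the minimax MSE jointly in the number of local steps, the mini-batch variance, the number of rounds, and the SNR, with no logarithmic gap (Theorem~\ref{thm:minimax}).
\item \textbf{Implications for WFALD:} In the same regime, we find the order of the smallest aggregation rate that is as good as unlimited communication. We also show that full-batch WFALD is polynomially suboptimal in the number of steps.
\end{itemize}

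\section{System Model}

\subsection{Learning Problem}
Device $k\in\{1,\dots,K\}$ has a local cost $f_k:\R^d\to\R$, which is its negative log sub-posterior. The global posterior is proportional to $e^{-f}$, with $f=\sum_k f_k$, and its mean is denoted by $\bar\bth$. Each device outputs an estimate $\hat\bth_k$. Following \cite[Sec.~IV]{wfald}, the figure of merit is
\begin{equation}\label{eq:mse}
\MSE=\frac1K\sum_{k=1}^K\E\|\hat\bth_k-\bar\bth\|^2 .
\end{equation}
In WFALD, $\hat\bth_k$ is the average of the particles of device $k$ after a burn-in period. Here it is arbitrary. All logarithms are natural.

\subsection{Communication Model}
In each round, the server receives
\begin{equation}\label{eq:channel}
\mathbf y=\sum_{k=1}^K\mathbf x_k+\mathbf z,\qquad \|\mathbf x_k\|^2\le P,\qquad \mathbf z\sim\mathcal N(0,N_0\mathbf I_d),
\end{equation}
with independent noise across rounds, and $\SNR=P/(dN_0)$. This is the channel of \cite{wfald} with the unit gains used in its experiments. After each round, the server may broadcast anything without noise. Common and private randomness are free, and the signals may be analog or coded. All information from the devices must pass through \eqref{eq:channel}, including any data-dependent power control information. The number of rounds may depend on the common randomness, and its mean is at most $T$. For instance, $S$ iterations at aggregation rate $p_c$ correspond to $T=p_cS$.

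\subsection{Assumptions on the Local Costs}
Fix $0<\mu<L$, $G>0$, and $\sigma\ge0$, all known to the protocol, and let
\[
\nu=\frac{L+\mu}2,\qquad \delta=\frac{L-\mu}{L+\mu}.
\]

\begin{assumption}[Curvature]\label{a:curv}
Each $f_k$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Normalization]\label{a:norm}
Each $f_k$ satisfies $f_k(0)=0$ and $\|\nabla f_k(0)\|\le G$.
\end{assumption}

\begin{assumption}[Local Steps]\label{a:step}
In one local step, device $k$ chooses $\bth$ and draws an independent mini-batch. It obtains unbiased estimates of $\nabla f_k(\bth)$ and of $f_k(\bth)$, with variances at most $\sigma^2$ and $\sigma^2\|\bth\|^2$, respectively.
\end{assumption}

Reference \cite{wfald} bounds the gradient on all of $\R^d$. That is incompatible with strong convexity, so we keep the bound at the origin only. For a mini-batch cost $\hat f_k$, the condition on values in Assumption~\ref{a:step} follows from the condition on gradients, because $\hat f_k(\bth)-\hat f_k(0)=\int_0^1\bth^{\sf T}\nabla\hat f_k(t\bth)\,dt$. Full batches correspond to $\sigma=0$.

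An $(S,T)$-\emph{protocol} accesses the costs only through local steps. On every instance, each device takes at most $S$ steps in expectation. Other processing is free. The \emph{minimax error} $\MSE^\star$ is the infimum, over $(S,T)$-protocols, of the supremum of \eqref{eq:mse} over costs and mini-batch laws that satisfy Assumptions~\ref{a:curv}--\ref{a:step}.

\section{Limits of Bayesian Over-the-Air Learning}

\subsection{Overview}
Suppose that each device publishes an $O(m)$-bit approximation of its sub-posterior. By smoothness, the remaining residuals have size $m^{-2/d}$. Now expand the product of the sub-posteriors in powers of the residuals. A term with one residual can be integrated by the device that owns it, at the price of local steps and very little communication. A term with two or more residuals has size $m^{-4/d}$, but no device knows it. Averaging it over $m$ common random points leaves a squared error of order $m^{-1-8/d}$. The converse shows that this last error is unavoidable, by hiding the correlation of two sign vectors in the product of two residuals.

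\subsection{The Value of a Communication Round}

\begin{theorem}\label{thm:round}
Let $K\ge2$ and $B_K=T\log(1+2K^2\SNR)$. There is a universal constant $c>0$ with the following property. For every integer $1\le r\le d$ and every protocol, even one in which each device knows its own cost exactly, there are costs satisfying Assumptions~\ref{a:curv} and \ref{a:norm} for which
\begin{equation}\label{eq:round}
\MSE\ \ge\ \frac{c\,\delta^4}{r^{10}}\cdot\frac{d}{KL}\cdot(1+B_K)^{-1-8/r}.
\end{equation}
These costs all equal $\nu\|\bth\|^2/2$ in a neighborhood of the origin, which is their common minimizer.
\end{theorem}

Thus the usual measure of heterogeneity, namely the size of the local gradients at the global minimizer \cite{deng,plassier}, is zero on the hard instances.

By the Brascamp--Lieb inequality, the posterior covariance is at most $(K\mu)^{-1}\mathbf I$. The average of $N$ independent exact samples hence has MSE at most $d/(K\mu N)$. Choosing $r=\lceil\log(e+B_K)\rceil$ in \eqref{eq:round} gives the following.

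\begin{corollary}[Effective Sample Size]\label{cor:ess}
Let $K\ge2$ and $d\ge\log(e+B_K)$. If a protocol is as accurate as the average of $N$ independent posterior samples for all costs satisfying Assumptions~\ref{a:curv} and \ref{a:norm}, then, for a universal constant $C$,
\[
N\le \frac{CL}{\mu\,\delta^4}\,(1+B_K)\log^{10}(e+B_K).
\]
\end{corollary}

\subsection{Minimax Analysis}

\begin{theorem}\label{thm:minimax}
Let $K\ge2$, and let Assumptions~\ref{a:curv}--\ref{a:step} hold. For all $S\ge1$, $T\ge2$, $\SNR>0$, and $\sigma\ge0$, with $B=T\log(1+\SNR)$,
\begin{equation}\label{eq:minimax}
\MSE^\star\ \asymp\ \min\Big\{1,\ \frac{\sigma^2}{S}+S^{-1-4/d}+B^{-1-8/d}\Big\}.
\end{equation}
The implied constants depend only on $(d,K,\mu,L,G)$.
\end{theorem}

The first two terms are present even without a channel. The second is Bakhvalov's rate for randomized integration of functions with two derivatives \cite{bakhvalov}. The new content is the third term, and the fact that all three are attained together.

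Consider full batches and a fixed SNR. With one step per round, as in \cite{wflmc}, we have $S=T$, and the best error is of order $T^{-1-4/d}$. With enough local steps it is of order $T^{-1-8/d}$, which is Bakhvalov's rate for \emph{four} derivatives. In this sense, local computation doubles the effective smoothness.

The scope of these results is as follows. They are worst-case statements, and the hard costs in Theorem~\ref{thm:round} take on the order of $d(1+B_K)$ bits to describe. Models with a few sufficient statistics, such as Gaussian linear regression, can be easier. The constants are not optimized, and those in the upper bound may grow rapidly with $d$ and $K$. Finally, the 2-Wasserstein distance dominates the distance between means, so the lower bounds also apply to the squared Wasserstein error of a device's empirical ensemble. They say nothing about the marginal law of a single particle, which is the subject of \cite[Theorem 1]{wfald}.

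\section{Implications for WFALD}

We first ask how much communication is needed for no loss in order. Comparing the terms of \eqref{eq:minimax} gives the answer.

\begin{corollary}[Aggregation Rate]\label{cor:pc}
Fix $(d,K,\mu,L,G,\sigma)$, let $S\to\infty$, and let $T=p_cS\ge2$. Then $\MSE^\star$ has the same order as with unlimited communication if and only if
\[
p_c\log(1+\SNR)=
\begin{cases}
\Omega\big(S^{-8/(d+8)}\big), & \sigma>0,\\
\Omega\big(S^{-4/(d+8)}\big), & \sigma=0.
\end{cases}
\]
\end{corollary}

The experiments in \cite{wfald} show WFALD degrading below about $25$~dB. For optimal protocols, no SNR threshold affects the order of the error: aggregation rate and SNR enter only through the product $p_c\log(1+\SNR)$, which may vanish with $S$. In the dimension $d=5$ of those experiments, with mini-batches and any fixed SNR, an error of order $1/S$ requires on the order of $S^{5/13}$ rounds, and this number suffices.

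Next, we compare \eqref{eq:minimax} with WFALD itself. At each iteration of WFALD, every device takes a gradient step of size $\eta$. With probability $1-p_c$, the devices then add independent $\mathcal N(0,2\eta\mathbf I)$ noises. Otherwise, all particles are replaced by their average plus scaled channel noise, whose variance per coordinate is at least $2\eta/K$ by the power control rule. In the following result, WFALD is given its power control information for free.

\begin{proposition}\label{prop:wfald}
Run full-batch WFALD for $S$ iterations from a fixed initial point, with any $0<\eta\le2/L$, any $p_c$, any SNR, and any burn-in period. There are quadratic costs satisfying Assumptions~\ref{a:curv} and \ref{a:norm} for which
\[
\MSE\ge\frac14\min\Big\{\frac{G^2}{\nu^2},\frac1{K\nu S}\Big\}.
\]
\end{proposition}

With full batches and all parameters other than $S$ and $\eta$ fixed, including $p_c>0$, the worst-case MSE of WFALD can therefore be improved by a factor of order at least $S^{4/d}$, using the same numbers of steps and rounds.

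\section{Conclusion}
We have determined the minimax order of the error in the posterior mean over a Gaussian multiple access channel, for smooth and strongly convex costs with fixed $d$ and $K$. Local steps give a polynomial gain in low dimension. In high dimension, the communication budget caps the worst-case effective sample size. It remains open to attain \eqref{eq:minimax} efficiently, and we have not shown that the dependence of \eqref{eq:round} on $d$ and $K$ is tight.

\appendices

\section{Proof of Theorem~\ref{thm:round}}\label{app:round}
All constants in this appendix are universal, and matrix norms are operator norms unless stated otherwise.

\begin{lemma}[Bumps]\label{lem:bump}
There is $C_0\ge1$ with the following property. For every $r\ge1$ and every power of two $m$, there are smooth functions $\psi_1,\dots,\psi_m$ on $\R^r$, with disjoint compact supports in $\{1<x_1<2\}$, such that, for $X\sim\mathcal N(0,\mathbf I_r)$:
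\begin{enumerate}
\item[(i)] $|\psi_i|\le1$ and $\|\nabla\psi_i\|^2+\|\nabla^2\psi_i\|\le C_0r^2m^{2/r}$;
\item[(ii)] $\E[\psi_i(X)]=\E[X_1\psi_i(X)]=0$;
\item[(iii)] $w_i:=\E[X_1\psi_i(X)^2]\in[1/(C_0m),\,C_0/m]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $m=q_1\cdots q_r$, where each $q_l$ is a power of two and $q_l\le q:=2m^{1/r}$. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi|\le\varphi(2)$ and $\int\chi(s)\,ds=\int s\chi(s)\,ds=0$. Take $\omega\in C_c^\infty(0,1)$ with values in $[0,1]$, equal to one on $[\frac1{4r},1-\frac1{4r}]$, and with $|\omega'|\le Cr$ and $|\omega''|\le Cr^2$. For each multi-index $i$ with $0\le i_l<q_l$, define
\[
\psi_i(x)=\frac{\chi(q_1(x_1-1)-i_1)}{\varphi(x_1)}\prod_{l=2}^r\omega_l(x_l),
\qquad \omega_l(x_l)=\omega(q_l\Phi(x_l)-i_l).
\]
The supports are disjoint, and (ii) follows from the vanishing moments of $\chi$. In $w_i$, the first coordinate contributes a factor of order $1/q_1$. Coordinate $l\ge2$ contributes a factor between $(1-\frac1{2r})/q_l$ and $1/q_l$. This proves (iii).

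For (i), we have $|\omega_l''|\le h:=Cr^2q^2$. Since $1-\omega_l\ge0$ on $\R$, Taylor's formula gives $(\omega_l')^2\le2h(1-\omega_l)$. Let $\Omega=\prod_{l\ge2}\omega_l$, and view the numbers $1-\omega_l$ as probabilities of independent events. Then $\|\nabla\Omega\|^2$ is at most $2h$ times the probability that exactly one event occurs. Similarly, the squared Frobenius norm of the off-diagonal part of $\nabla^2\Omega$ is at most $8h^2$ times the probability that exactly two occur. The diagonal entries are at most $h$ in absolute value. Hence $\|\nabla\Omega\|^2+\|\nabla^2\Omega\|\le6h$. The first factor of $\psi_i$ and its first two derivatives are bounded by $1$, $Cq$, and $Cq^2$. The product rule gives (i).
\end{proof}

The next lemma is a variant of \cite[Eq.~(10)]{hlps}, and its proof follows the strategy of that work. We include it because we need continuous transcripts and unequal correlations.

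\begin{lemma}[Testing Correlation]\label{lem:info}
There are $\rho_0,C>0$ with the following property. Let $(a_i,b_i)$ be finitely many independent pairs of uniform signs, with $\E[a_ib_i]=\rho_i\in[0,\rho]$ and $\rho\le\rho_0$. Given $(a,b)$, let $\Pi$ have a density of the form $F_1(a,\pi)F_2(b,\pi)$ with respect to a fixed measure. Let $\mathbb P$ be the joint law, and let $\mathbb P^0$ be the law obtained with the same density and all $\rho_i=0$. Then, with information computed under $\mathbb P$,
\[
\KL(\mathbb P_{\Pi,a}\|\mathbb P^0_{\Pi,a})\le C\rho^2\,[I(a;\Pi|b)+I(b;\Pi|a)].
\]
\end{lemma}

\begin{proof}
We have $\KL(\mathbb P\|\mathbb P^0)=I(a;b)$. Under $\mathbb P^0$, the vectors $a$ and $b$ are independent given $\Pi$. Hence $\E\,\KL(\mathbb P_{b|\Pi,a}\|\mathbb P^0_{b|\Pi,a})\ge I(a;b|\Pi)$. With $W_i=(\Pi,a_{<i},b_{>i})$, the chain rules give
\begin{equation}\label{eq:chain}
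\KL(\mathbb P_{\Pi,a}\|\mathbb P^0_{\Pi,a})\le I(a;b)-I(a;b|\Pi)\le\sum_i\Delta_i,
\qquad \Delta_i:=I(a_i;b_i)-I(a_i;b_i|W_i).
\end{equation}
Let $\beta_i=\operatorname{artanh}\rho_i$. Summing the joint density over $a_{>i}$ and $b_{<i}$ shows that the law of $(a_i,b_i)$ given $W_i$ has the form $g_1(a_i)g_2(b_i)e^{\beta_ia_ib_i}$.

Let $\iota(s,t,\beta)$ be the mutual information of the law of this form that has means $s,t$ and parameter $\beta$. It is zero if $|s|=1$ or $|t|=1$. For $|s|,|t|<1$, the positive laws on $\{\pm1\}^2$ with these means are $Q(x,y)=\frac14[(1+sx)(1+ty)+\kappa xy]$, with $\kappa$ in an open interval. The parameter $\beta=\frac14\sum_{x,y} xy\log Q(x,y)$ has a positive derivative in $\kappa$ and ranges over $\R$. By the implicit function theorem, $\iota$ is smooth on $(-1,1)^2\times\R$. Since $\iota\ge0$ and $\iota(s,t,0)=0$, the ratio $\iota/\beta^2$ is also smooth. It is invariant under $(s,t)\mapsto(-s,-t)$, so its gradient in $(s,t)$ vanishes at $(0,0)$. Therefore, for $|\beta|\le1$,
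\begin{equation}\label{eq:iota}
\iota(0,0,\beta)-\iota(s,t,\beta)\le C\beta^2(s^2+t^2).
\end{equation}
Indeed, this is Taylor's formula when $|s|,|t|\le1/2$. Otherwise it follows from $\iota\ge0$ and $\iota(0,0,\beta)\le C\beta^2$.

Apply \eqref{eq:iota} with $s=\E[a_i|W_i]$ and $t=\E[b_i|W_i]$. Pinsker's inequality gives $\E s^2\le2I(a_i;W_i)$ and $\E t^2\le2I(b_i;W_i)$. Thus
\[
\Delta_i\le C\rho^2[I(a_i;W_i)+I(b_i;W_i)]
=C\rho^2[I(a_i;W_i|b_i)+I(b_i;W_i|a_i)+2\Delta_i].
\]
For small $\rho_0$, the last term can be absorbed into the left-hand side. By independence of the pairs,
\[
I(a_i;W_i|b_i)\le I(a_i;\Pi|a_{<i},b),\qquad I(b_i;W_i|a_i)\le I(b_i;\Pi|b_{>i},a).
\]
Summing over $i$ and using \eqref{eq:chain} completes the proof.
\end{proof}

\emph{Step 1: The costs.} Let $m$ be the smallest power of two that is at least $C_1r(1+B_K)$, where $C_1$ is a large constant. Set
\begin{equation}\label{eq:alpha}
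\alpha=\frac{\delta}{36C_0r^2m^{2/r}}.
\end{equation}
If $|\Psi|\le1$ and $\|\nabla\Psi\|^2+\|\nabla^2\Psi\|\le6C_0r^2m^{2/r}$, then, for $0<\alpha'\le\alpha$,
\begin{equation}\label{eq:hess}
\|\nabla^2\log(1+\alpha'\Psi)\|\le2\alpha'\big(\|\nabla^2\Psi\|+\|\nabla\Psi\|^2\big)\le\frac{\alpha'}{\alpha}\cdot\frac\delta3 .
\end{equation}
Write $x=\sqrt{K\nu}\,\bth$, and select $n=\lfloor d/r\rfloor\ge d/(2r)$ disjoint blocks $x^{(1)},\dots,x^{(n)}$ of $r$ coordinates each. For $a\in\{\pm1\}^{n\times m}$, let
\[
\Lambda_a(x)=\prod_{j=1}^n\Big(1+\alpha\sum_{i=1}^ma_{ji}\psi_i(x^{(j)})\Big).
\]
Split the devices into two groups, of sizes $K_1,K_2\ge K/3$. For sign arrays $a$ and $b$, assign the costs
\[
f_k(\bth)=\frac\nu2\|\bth\|^2-\frac{\log\Lambda_a(x)}{K_1}\ \text{ in group 1},\qquad
f_k(\bth)=\frac\nu2\|\bth\|^2-\frac{\log\Lambda_b(x)}{K_2}\ \text{ in group 2}.
\]
The Hessian of $\log\Lambda_a$ is block diagonal, so \eqref{eq:hess} gives $\|\nabla^2f_k-\nu\mathbf I\|\le\nu\delta=(L-\mu)/2$. The perturbations vanish near the origin. Assumptions~\ref{a:curv} and \ref{a:norm} therefore hold.

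The posterior density of $x$ is proportional to $e^{-\|x\|^2/2}\Lambda_a\Lambda_b$, which factorizes over the blocks. By Lemma~\ref{lem:bump}(ii) and the disjointness of the supports, the posterior mean of $x^{(j)}_1$ is
\begin{equation}\label{eq:Mj}
M_j=\frac{Y_j}{Z_j},\qquad Y_j=\alpha^2\sum_ia_{ji}b_{ji}w_i,\qquad
Z_j=1+\alpha^2\sum_ia_{ji}b_{ji}\E[\psi_i(X)^2]\in\Big[\frac34,\frac54\Big].
\end{equation}

\emph{Step 2: The prior.} Let $V_1,\dots,V_n$ be independent and uniform on $\{0,1\}$, and let $\rho=32C_0^2/\sqrt m$. Given $V$, draw independent pairs $(a_{ji},b_{ji})$ of uniform signs with correlation $\rho V_j$. Put $D=\rho\alpha^2\sum_iw_i\ge\rho\alpha^2/C_0$. Given $V$, the variable $Y_j$ has mean $V_jD$ and variance at most $C_0^2\alpha^4/m$. By Chebyshev's inequality, $|Y_j-V_jD|\le D/10$ with probability at least $0.9$. On this event, \eqref{eq:Mj} yields
\begin{equation}\label{eq:sep}
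M_j\le0.14D\ \text{ if }V_j=0,\qquad M_j\ge0.72D\ \text{ if }V_j=1.
\end{equation}

\emph{Step 3: The channel.} Write $\mathbf z=\mathbf z_1+\mathbf z_2$, with independent $\mathcal N(0,N_0\mathbf I/2)$ summands. For $g\in\{1,2\}$, let $\mathbf y_g$ be the sum of the signals of group $g$ and of $\mathbf z_g$, so that $\mathbf y=\mathbf y_1+\mathbf y_2$. Let $\Pi$ contain the common randomness, the server's randomness, and the pairs $(\mathbf y_1,\mathbf y_2)$ of all rounds. Then $\Pi$ determines all broadcasts.

Let $\xi_g$ be the private randomness of group $g$. Given $(a,b,\xi_1,\xi_2)$, the density of $\Pi$ is a product of Gaussian factors. Those for $\mathbf y_1$ depend only on $(a,\xi_1,\Pi)$, and those for $\mathbf y_2$ only on $(b,\xi_2,\Pi)$. Integrating out $\xi_1$ and $\xi_2$ gives the form required by Lemma~\ref{lem:info}. The same factorization shows that the law of $\xi_1$ given $(\Pi,a,b,V)$ depends only on $(\Pi,a)$.

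Fix a value of $V$. Given $(b,\xi_2)$ and the past of $\Pi$, the output $\mathbf y_2$ is independent of $(a,\xi_1,\mathbf y_1)$. The signal in $\mathbf y_1$ has norm at most $K\sqrt P$. By the Gaussian maximum entropy bound, $\mathbf y_1$ carries at most $\frac d2\log(1+2K^2\SNR)$ nats. Summing over rounds and averaging over the common randomness gives
\[
I(a;\Pi|b)\le I(a,\xi_1;\Pi|b,\xi_2)\le dB_K/2,
\]
and the same bound holds for $I(b;\Pi|a)$. Choose $C_1$ large enough. Then $\rho\le\rho_0$, and Lemma~\ref{lem:info}, applied for each value of $V$, gives
\begin{equation}\label{eq:IV}
I(V;\Pi,a)\le\E\,\KL(\mathbb P_{\Pi,a|V}\|\mathbb P^0_{\Pi,a})\le C\rho^2dB_K\le\frac{C'd}{C_1r}\le\frac n{50}.
\end{equation}

\emph{Step 4: The error.} Consider a device $k$ in group 1; the other group is symmetric. Let $\hat M_j$ be the coordinate of $\sqrt{K\nu}\,\hat\bth_k$ that estimates $M_j$. Define $\hat V_j=\mathbf 1\{\hat M_j>0.4D\}$ and $p_j=\Pr(\hat V_j\ne V_j)$. By Step 3, $V\to(\Pi,a)\to\hat V$ is a Markov chain. The inequalities of Fano and Pinsker, the independence of the $V_j$, and \eqref{eq:IV} give
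\[
\sum_j2(1/2-p_j)^2\le\sum_jI(V_j;\hat V_j)\le I(V;\Pi,a)\le n/50 .
\]
Hence $\sum_jp_j\ge0.4n$. By \eqref{eq:sep}, $\Pr(|\hat M_j-M_j|\ge D/4)\ge p_j-0.1$. Averaging over the prior, we obtain
\[
\E\|\hat\bth_k-\bar\bth\|^2\ge\frac{0.3\,nD^2}{16K\nu}\ge\frac{c\,\delta^4d}{KL\,r^9}\,m^{-1-8/r}.
\]
Finally, $m\le2C_1r(1+B_K)$, and $(2C_1r)^{8/r}$ is bounded over $r\ge1$. Averaging over $k$ proves \eqref{eq:round}. \hfill$\Box$

\section{Proof of the Lower Bound in Theorem~\ref{thm:minimax}}
From here on, constants may depend on $(d,K,\mu,L,G)$. It suffices to prove each of the three terms, truncated at one, separately.

\emph{Communication.} Apply Theorem~\ref{thm:round} with $r=d$, and use $B_K\le2K^2B$.

For the two remaining terms, let $f_k(\bth)=\nu\|\bth\|^2/2$ for $k\ge2$, and give every device the answers to all local steps of device 1.

\emph{Exact steps.} We adapt the argument of \cite{bakhvalov}. Take $r=d$, let $m$ be the smallest power of two that is at least $2S$, and define $\alpha$ by \eqref{eq:alpha}. For independent uniform signs $a_i$ and $x=\sqrt{K\nu}\,\bth$, set
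\[
f_1(\bth)=\frac\nu2\|\bth\|^2-\log\Big(1+\frac\alpha K\Psi(x)\Big),\qquad
\Psi(x)=\sum_ia_i\big[\psi_i(x)^2-\psi_i(-x)^2\big].
\]
This cost is admissible by \eqref{eq:hess}. Since $\Psi$ is odd, the posterior mean of $x_1$ is $(2\alpha/K)\sum_ia_iw_i$. Let the local steps be exact. Each answer depends on at most one sign, whose index is determined by the query point, and we reveal that sign. Given the revealed signs and all protocol and channel randomness, the other signs remain independent and uniform. Their expected number is at least $m-S\ge m/2$. The expected conditional variance of the posterior mean is thus at least $c\alpha^2/m\ge c'S^{-1-4/d}$.

\emph{Mini-batch noise.} Let $\sigma>0$ and $f_1(\bth)=\nu\|\bth\|^2/2-g\theta_1$, where $g\in\{0,g_1\}$ and $g_1=\min\{G,\sigma/\sqrt S\}$. Let the mini-batch cost be $f_1(\bth)+\sigma\xi\theta_1$, with a fresh $\xi\sim\mathcal N(0,1)$. Each answer is a function of the query and of one $\mathcal N(g,\sigma^2)$ variable. By Wald's identity, the divergence between the two experiments is at most $Sg_1^2/(2\sigma^2)\le1/2$, so their total variation distance is at most $1/2$. The two posterior means are $g_1/(K\nu)$ apart. Le Cam's two-point bound gives $\MSE^\star\ge c\min\{1,\sigma^2/S\}$. \hfill$\Box$

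\section{Proof of the Upper Bound in Theorem~\ref{thm:minimax}}

\subsection{Preliminaries}
By Assumptions~\ref{a:curv} and \ref{a:norm},
\begin{equation}\label{eq:env}
\ell_-(\bth):=\frac\mu2\|\bth\|^2-G\|\bth\|\ \le\ f_k(\bth)\ \le\ \frac L2\|\bth\|^2+G\|\bth\|=:\ell_+(\bth).
\end{equation}
In particular $\|\bar\bth\|\le C$, so the output $0$ has bounded error. This settles the case $S<2\sigma^2$. If $\sigma>1$ and $S\ge2\sigma^2$, averaging $\lceil\sigma^2\rceil$ steps simulates one step with $\sigma=1$, and leaves a budget of at least $S/(2\sigma^2)\ge1$. It therefore suffices to treat $\sigma\le1$.

Map $t\in(0,1)^d$ to $\bth$ by $\theta_j=\log(t_j/(1-t_j))$. The Jacobian is $J=\prod_j(2+2\cosh\theta_j)$. Define $u_k(t)=J^{2/K}e^{-f_k(\bth)}$ and the bounded vector function $\gamma(t)=(1,\bth)/J$. Then
\begin{equation}\label{eq:Z}
\mathbf Z=(Z_0,\dots,Z_d):=\int_{[0,1]^d}\gamma\prod_ku_k\,dt=\int_{\R^d}(1,\bth)\,e^{-f(\bth)}d\bth,
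\qquad \bar\bth=\frac{(Z_1,\dots,Z_d)}{Z_0}.
\end{equation}
By \eqref{eq:env}, $\mathbf Z$ lies in a known box $[c,C]\times[-C,C]^d$, on which the ratio in \eqref{eq:Z} is bounded and Lipschitz. The server will estimate $\mathbf Z$, project onto this box, and broadcast the ratio. It suffices to bound the error in $\mathbf Z$, and a failure event of probability $\epsilon$ adds at most $C\epsilon$ to the MSE.

The functions $\bth(t)$ and $J^{2/K}$, and their first two derivatives in $t$, are bounded by $Ce^{C\|\bth\|}$. Moreover, $\|\nabla f_k(\bth)\|\le G+L\|\bth\|$, and $\|\nabla^2f_k\|\le L$ almost everywhere. The factor $e^{-\ell_-}$ dominates all of these terms. Hence $u_k$, extended by zero to the boundary, belongs to
\[
\mathcal U=\{u:[0,1]^d\to[0,C_u]\ :\ \|\nabla u\|\le C_u,\ \nabla u\text{ is $C_u$-Lipschitz}\}
\]
for a known constant $C_u$. We use the entropy bound of Kolmogorov and Tikhomirov \cite[Theorem 2.7.1]{vdvw}: for every $m\ge1$, the class $\mathcal U$ has an $m^{-2/d}$-net $\mathcal N_m\subset\mathcal U$ in the supremum norm with $\log|\mathcal N_m|\le Cm$.

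\begin{lemma}[Unbiased Evaluations]\label{lem:eval}
Let $\sigma\le1$. For every $t\in[0,1]^d$, device $k$ can generate a variable $U_k(t)$ with mean $u_k(t)$ and variance at most $C\sigma^2$, using at most two local steps in expectation.
\end{lemma}

\begin{proof}
On the boundary, return zero. Otherwise, we use the Poisson estimator; see, e.g., \cite{beskos}. Let $y=f_k(\bth)$ and $\lambda=1+\|\bth\|^2+(\ell_+-\ell_-)^2$. Let $Y_0,Y_1,\dots$ be independent mini-batch estimates of $y$, with variance $v\le\sigma^2\|\bth\|^2$. Let $A$ be $Y_0$ clipped to $[\ell_-,\ell_+]$, so that $\E(A-y)^2\le v$. For an independent $N\sim\mathrm{Poisson}(\lambda)$, put
\[
W=e^{-A}\prod_{i=1}^N\Big(1+\frac{A-Y_i}\lambda\Big).
\]
The identity $\E[z^N]=e^{\lambda(z-1)}$ gives
\[
\E[W|A]=e^{-y},\qquad \E[W^2|A]=e^{-2y}\exp\Big(\frac{(A-y)^2+v}\lambda\Big).
\]
The last exponent lies in $[0,1]$, where $e^z-1\le2z$. Hence $\E(W-e^{-y})^2\le4\sigma^2e^{-2\ell_-}$. Also, $\E(e^{-A}-e^{-y})^2\le\lambda\sigma^2e^{-2\ell_-}$.

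Draw an independent $\zeta\sim\mathrm{Bernoulli}(1/\lambda)$, and return
\[
U_k(t)=J^{2/K}\big[e^{-A}+\lambda\zeta(W-e^{-A})\big],
\]
computing $W$ only if $\zeta=1$. This variable is unbiased, and it uses $1+\lambda/\lambda=2$ steps in expectation. Its variance is at most $C\sigma^2J^{4/K}\lambda^2e^{-2\ell_-}\le C'\sigma^2$.
\end{proof}

For $q\ge2^d$ and $p\ge1$, device $k$ can build an interpolant $\tilde u_k^{q,p}$ from at most $qp$ evaluations. It takes the regular grid with $\lfloor q^{1/d}\rfloor$ nodes per axis, averages $p$ evaluations at each node, clips the averages to $[0,C_u]$, and interpolates multilinearly. At any point, the error is the sum of a deterministic term of size $O(q^{-2/d})$ and a convex combination of node errors. The node errors are bounded by $C_u$ and have second moments at most $C\sigma^2/p$. Consequently,
\begin{equation}\label{eq:interp}
\E|\tilde u_k^{q,p}(t)-u_k(t)|^j\le C\big(q^{-2j/d}+\sigma^2/p\big),\qquad j\in\{2,4\}.
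\end{equation}

\begin{lemma}[Uplink Code]\label{lem:code}
In $\lfloor T/2\rfloor\ge1$ rounds, every device can send one of $M$ messages so that the server decodes all of them, except with probability at most $M^Ke^{-cB}$.
\end{lemma}

\begin{proof}
This is a standard random coding argument. From the common randomness, draw independent codebooks with symbols uniform on $[-\sqrt{P/d},\sqrt{P/d}]$. They satisfy the power constraint, and the block length is $N_c=d\lfloor T/2\rfloor\ge T/4$. Decode by maximum likelihood. A message tuple that differs from the true one at $j\ge1$ devices is at least as likely as the true one with probability at most $\varrho_j^{N_c}$, where
\[
\varrho_j=\E\exp\Big(-\frac{\SNR}8\Big[\sum_{i=1}^j(X_i-X_i')\Big]^2\Big)
\]
and the $X_i,X_i'$ are independent and uniform on $[-1,1]$. Let $\phi$ be their characteristic function, and let $\xi\sim\mathcal N(0,1)$. Then $\varrho_j=\E|\phi(\sqrt{\SNR}\,\xi/2)|^{2j}\le\varrho_1$. The ratio $-\log\varrho_1/\log(1+\SNR)$ is continuous and positive. It tends to $1/12$ as $\SNR\to0$ and to $1/2$ as $\SNR\to\infty$, so it is bounded away from zero. A union bound completes the proof.
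\end{proof}

\subsection{Protocol and Error Analysis}
Let $n=\lfloor S/8\rfloor$ and $m=\lfloor\min\{n,c_1B\}\rfloor$, where $c_1>0$ is a small constant. If $m<2^d$, the right-hand side of \eqref{eq:minimax} is bounded away from zero, and the output $0$ suffices. Otherwise, set
\[
p=\lfloor n/m\rfloor\ge \frac n{2m},\qquad \varepsilon=\big(m^{-8/d}+\sigma^2/p\big)^{1/4}\le2^{1/4}.
\]
Each device uses four independent batches of at most $n$ evaluations, and hence at most $S$ steps in expectation. It sends two messages, the first in Step 1 and the second in Steps 2 and 3. We first analyze the protocol assuming that both are delivered correctly.

\emph{Step 1: Public approximations.} Device $k$ sends the index of an element $v_k\in\mathcal N_m$ closest to $\tilde u_k^{m,p}$ in $L^4([0,1]^d)$. This takes $O(m)$ bits, and the server broadcasts $v_1,\dots,v_K$. Let $e_k=u_k-v_k$. The triangle inequality gives $\|e_k\|_4\le2\|\tilde u_k^{m,p}-u_k\|_4+m^{-2/d}$. By \eqref{eq:interp},
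\begin{equation}\label{eq:res}
|e_k|\le C_u,\qquad \E\|e_k\|_4^4\le C\varepsilon^4 .
\end{equation}
Expanding the product in \eqref{eq:Z}, we have
\begin{equation}\label{eq:expand}
\mathbf Z=\int\gamma\prod_kv_k+\sum_k\int\gamma_ke_k+\int\gamma(t)\,H\big(t;e_1(t),\dots,e_K(t)\big)\,dt,
\end{equation}
where
\[
\gamma_k=\gamma\prod_{l\ne k}v_l,\qquad
H(t;z_1,\dots,z_K)=\sum_{\mathcal A\subseteq\{1,\dots,K\}:\,|\mathcal A|\ge2}\ \prod_{k\in\mathcal A}z_k\prod_{l\notin\mathcal A}v_l(t).
\]
The server knows the first term of \eqref{eq:expand}.

\emph{Step 2: Terms with one residual.} Device $k$ builds a fresh interpolant $\tilde u=\tilde u_k^{n,1}$, draws independent uniform points $t_1',\dots,t_n'$, and computes
\[
\int\gamma_k(\tilde u-v_k)+\frac1n\sum_{i=1}^n\gamma_k(t_i')\big[U_k(t_i')-\tilde u(t_i')\big].
\]
Given $\tilde u$ and $v_1,\dots,v_K$, this is an unbiased estimate of $\int\gamma_ke_k$. By Lemma~\ref{lem:eval} and \eqref{eq:interp}, its mean squared error is at most
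\begin{equation}\label{eq:lin}
C\big(\sigma^2/n+n^{-1-4/d}\big).
\end{equation}
The target lies in a known bounded box. The device projects its estimate onto that box and rounds it to precision $2^{-m}$. This takes $O(m)$ bits and contributes $O(4^{-m})$ to the squared error.

\emph{Step 3: Terms with several residuals.} Draw fresh independent uniform points $t_1,\dots,t_m$ from the common randomness. Let $R_{ki}$ be the average of $p$ evaluations $U_k(t_i)$, minus $v_k(t_i)$. These numbers are quantized by randomized rounding at an adaptive scale, in the manner of \cite{qsgd}. Let $j_k\ge0$ be the smallest integer for which $\Delta_k=2^{j_k}\varepsilon$ satisfies $\Delta_k^2\ge\frac1m\sum_iR_{ki}^2$. Then
\begin{equation}\label{eq:scale}
\Delta_k^2\le\varepsilon^2+\frac4m\sum_iR_{ki}^2 .
\end{equation}
Round each $R_{ki}$, independently and without bias, to a neighboring multiple $Q_{ki}$ of $\Delta_k$.

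The integer vector $(Q_{ki}/\Delta_k)_i$ has $\ell_1$ norm at most $2m$, so it takes at most $2^m\binom{3m}{m}\le16^m$ values. If $j_k\le m$, the device sends this vector and $j_k$ with $O(m)$ bits. Otherwise it declares an overflow. By \eqref{eq:res} and $\sigma^2/p\le\varepsilon^4\le2\varepsilon^2$, we have $\E R_{ki}^2\le C\varepsilon^2$. By \eqref{eq:scale} and Markov's inequality, an overflow has probability at most $C4^{-m}$. We count it as a failure, and analyze the variables $Q_{ki}$ without any limit on $j_k$.

The server estimates the last term of \eqref{eq:expand} by $\frac1m\sum_i\gamma(t_i)H_i$, where $H_i=H(t_i;Q_{1i},\dots,Q_{Ki})$. Let $\mathcal G$ be generated by $v_1,\dots,v_K$ and $t_1,\dots,t_m$. Given $\mathcal G$, the vectors $(Q_{ki})_i$ are independent across devices, and, for $i\ne i'$,
\[
\E[Q_{ki}|\mathcal G]=e_k(t_i),\qquad \E[Q_{ki}Q_{ki'}|\mathcal G]=e_k(t_i)e_k(t_{i'}).
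\]
Since $H$ is affine in each $z_k$, it follows that
\[
\E[H_i|\mathcal G]=H\big(t_i;e_1(t_i),\dots,e_K(t_i)\big),\qquad
\E[H_iH_{i'}|\mathcal G]=\E[H_i|\mathcal G]\,\E[H_{i'}|\mathcal G].
\]
Thus, given $v_1,\dots,v_K$, the vectors $\gamma(t_i)H_i$ are uncorrelated and have the desired mean. By \eqref{eq:scale},
\[
\E[Q_{ki}^2|\mathcal G]\le C\,\Gamma_{ki},\qquad
\Gamma_{ki}:=e_k(t_i)^2+\frac1m\sum_{i'}e_k(t_{i'})^2+\varepsilon^2 .
\]
By \eqref{eq:res}, $\Gamma_{ki}\le C$ and $\E\Gamma_{ki}^2\le C\varepsilon^4$. Every monomial of $H$ involves at least two devices, so conditional independence and the Cauchy--Schwarz inequality give $\E H_i^2\le C\varepsilon^4$. The mean squared error of this step is therefore at most
\begin{equation}\label{eq:quad}
C\varepsilon^4/m\le C'\big(m^{-1-8/d}+\sigma^2/n\big).
\end{equation}

\emph{Step 4: Transmission.} Both messages have at most $Cm$ bits, with $C$ independent of $c_1$. Each is sent with an independent copy of the code in Lemma~\ref{lem:code}, for a total of at most $T$ rounds. Since $m\le c_1B$, a small enough $c_1$ makes each decoding error probability at most $e^{-m}$. Adding \eqref{eq:lin}, \eqref{eq:quad}, the rounding error, and the failure probabilities, we conclude that
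\[
\MSE\le C\big(\sigma^2/n+n^{-1-4/d}+m^{-1-8/d}+e^{-m}\big)
\le C'\big(\sigma^2/S+S^{-1-4/d}+B^{-1-8/d}\big).
\]
This proves the upper bound. \hfill$\Box$

\section{Proof of Proposition~\ref{prop:wfald}}
Give every device the cost $\nu\|\bth\|^2/2\mp G\theta_1$, so that $\bar\theta_1=\pm G/\nu$. Let $e_s$ be the first coordinate of the device-averaged particle at iteration $s$, minus $\bar\theta_1$. Choose the sign so that $|e_0|\ge G/\nu$. Then $e_{s+1}=(1-\eta\nu)e_s+\zeta_s$, where the $\zeta_s$ are martingale differences with $\E\zeta_s^2\ge2\eta/K$. They are square integrable, because the noise variance under the power control rule of \cite{wfald} grows at most quadratically with the particles.

The average of $e_s$ over the retained iterations equals $Ae_0+\sum_{s=0}^{S-1}c_s\zeta_s$, with deterministic coefficients. Summing the geometric series gives $\eta\nu\sum_sc_s=1-A$. By Jensen's inequality over the devices, the Cauchy--Schwarz inequality, and $\eta\nu\le2$,
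\[
\MSE\ge A^2e_0^2+\frac{2\eta}K\sum_sc_s^2\ge A^2\frac{G^2}{\nu^2}+\frac{(1-A)^2}{K\nu S}.
\]
The claim follows because $\max\{|A|,|1-A|\}\ge1/2$. \hfill$\Box$

\end{document}
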